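# The exact error of dual smoothing. Applications to sums of norms.

Claude

*Autonomous unpublished manuscript*

**Abstract:**

In this paper, we determine what an accelerated dual smoothing scheme computes on a fixed unconstrained problem. We first study a scheme with one projection per iteration, run for $N$ iterations with a regularization parameter of order $1/N$. Its averaged output asymptotically minimizes the *primal* (Huber) smoothing of the cost. For sums of $l^p$-norms ($p\in\{1,2,\infty\}$), we deduce the limit of $N$ times the error. It is an explicit function of the least-norm dual solution. Among the scalings between $N^{-2}$ and $1$, only $1/N$ makes the scheme select both the nearest minimizer and the least-norm dual solution on every problem of the general max form (1). Finally, for $p\in\{1,\infty\}$ and steps strictly below the usual limit, we prove the same error law for the dual algorithm of Weiss, Carlavan, Blanc-Féraud and Zerubia and, if the minimizer is unique, for their primal algorithm. When tuned by their worst case bounds, the two then have the same error up to $o(1/N)$.

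## 1. Introduction

A non-smooth convex problem can be prepared for an accelerated gradient method in two ways. One can smooth the cost function, following Y. Nesterov [14]. One can also add a small quadratic term, which smooths the dual problem, and recover a primal point by averaging. Weiss, Carlavan, Blanc-Féraud and Zerubia [20] apply both techniques to sums of norms. They obtain two nearly identical $O(1/N)$ bounds and report that the dual one performs better in their experiments.

There is a good reason to expect a difference. Primal smoothing replaces norms by Huber functions and moves the minimizers. Dual smoothing keeps the norms [2, 7], and on a linear program a small quadratic term only selects one of the exact solutions [12]. We therefore ask: *on a given problem, what does the averaged dual scheme compute, and what is its actual error?*

The results we know do not answer this question. The analyses in [8, 14, 15, 19, 20] give upper bounds, and the lower bound of [13] concerns the worst instance. The bias of the exact Huber minimizer is well understood [4, 11]. But when the parameter is of order $1/N$, the bound on the optimization error is as large as this bias. For the same reason, the usual bound on the distance to the regularized solution is only $O(1)$. Nor do accelerated methods select the nearest solution in general. FISTA does so for quadratics under affine constraints [5], but it can fail to converge in norm under a conic constraint [6].

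We show that the averaged dual scheme reproduces the Huber bias exactly, to first order. To our knowledge, this is the first exact asymptotic error for these schemes on fixed instances. We also find the sharp range of parameters in which the primal and dual limits are the nearest solutions. Convergence to the nearest primal solution is already stated in [20, Proposition 3] for the dual algorithm of that paper. Our results concern single runs. Restarted schemes can be much faster under error bounds [21].

Three ideas are borrowed. An accelerated method on a quadratic dual problem can be rewritten as a primal momentum method [10, 17]. We use this with a potential that decreases along the iterations. Our Lyapunov function adapts those for weakly damped methods in [1, 3]. In Section 6.5 we keep the terms that are usually dropped from the convergence proof, in the spirit of [18].

## 2. The problems considered

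We minimize over the whole space the function

$$\Psi(x)=\max_{y\in Y}\langle Ax-h,y\rangle. \tag{1}$$

Here $A\neq0$ is a bounded linear map between real Hilbert spaces, with norms written $|\cdot|$. The set $Y$ is bounded, closed and convex, and contains $0$. We assume that the set $X^*$ of minimizers is nonempty and write $\Psi^*=\min\Psi$. By the chain rule, $\partial\Psi(x)$ is the image under $A^*$ of the set of maximizers in (1). The dual solution set

$$Y^*=\{y\in Y:\ A^*y=0,\ -\langle h,y\rangle=\Psi^*\}$$

is therefore nonempty. Given a point $x^0$, and writing $\Pi$ for projections, we set

$$x^\dagger=\Pi_{X^*}(x^0),\qquad y^\dagger=\Pi_{Y^*}(0),\qquad \rho=|x^0-x^\dagger|,\qquad R=|y^\dagger|,\qquad r=\sup_{y\in Y}|y|.$$

Two finite-dimensional cases are of special interest.

- The problem is *polyhedral* if $Y$ is a polytope. Hoffman's bound [9] then gives $\sigma>0$ such that
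$$\Psi(x)-\Psi^*\ge\sigma\,\mathrm{dist}(x,X^*)\quad\text{for all }x. \tag{2}$$
- It is a *sum of norms* if $\Psi(x)=\sum_j\|A_jx-h_j\|_{p_j}$ with $p_j\in\{1,2,\infty\}$, and $Y$ is the product of the dual unit balls. This covers the unconstrained models of [20] and the isotropic total variation.

We do not treat projections onto a primal constraint set. A box $[0,1]^n$ can still be imposed by the exact penalty $\Lambda(\|x\|_1+\|x-\mathbf 1\|_1)$ with $\Lambda$ large.

The primal smoothing of $\Psi$ is

$$\Psi_\mu(x)=\max_{y\in Y}\Big(\langle Ax-h,y\rangle-\frac\mu2|y|^2\Big).$$

Its maximizer is $y_\mu(x)=\Pi_Y((Ax-h)/\mu)$, and $\Psi_\mu\le\Psi\le\Psi_\mu+\mu r^2/2$. We measure accuracy at the scale of the smoothing by

$$E_\mu(x)=\frac{\Psi_\mu(x)-\Psi^*}{\mu}+\frac{R^2}2 .$$

For a sum of norms, we define

$$\kappa=\sum_j\Big(\|y_j^\dagger\|_{p_j}-\|y_j^\dagger\|_2^2\Big). \tag{3}$$

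We have $0\le\kappa\le r^2/4$. If all the norms are $l^1$-norms, then $\kappa=\sum_i|y^\dagger_i|(1-|y^\dagger_i|)$, summed over the coordinates.

**Lemma 1** *We always have $E_\mu(x)\ge\frac12|y_\mu(x)-y^\dagger|^2$. For a sum of norms, $E_{\mu_N}(x_N)\to0$ implies $\Psi(x_N)-\Psi^*=(\kappa+o(1))\mu_N$.*

In particular $\Psi_\mu(x)-\inf\Psi_\mu\le\mu E_\mu(x)$. If $E_\mu(x)\to0$, then $x$ solves the smoothed problem up to $o(\mu)$.

Section 3 treats a dual scheme with one projection per iteration, for all problems (1). Section 4 treats the two algorithms of [20] on polyhedral problems. Section 5 gives an example, and Section 6 contains the proofs.

## 3. Smoothing of the dual problem

Adding $\frac\epsilon2|x-x^0|^2$ to $\Psi$ leads to the dual problem

$$\min_{y\in Y}f_\epsilon(y),\qquad f_\epsilon(y)=-\min_x\Big(\langle Ax-h,y\rangle+\frac\epsilon2|x-x^0|^2\Big). \tag{4}$$

The inner minimum is attained at $x(y)=x^0-A^*y/\epsilon$, and $\nabla f_\epsilon(y)=h-Ax(y)$.

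Fix $\ell\ge\|A\|^2$. Up to a shift in the weights, the following scheme is the one-projection form of Nesterov's method [14, 19] applied to (4).

**Algorithm A (Dual, one projection)**

> Set $y_0=v_0=0$, $S_0=0$ and $s_0=0$. For $k=0,\dots,N-1$:
>
> 1. $t_k=(k+2)/2$ and $a_k=\epsilon t_k/\ell$
> 2. $z_k=y_k+(v_k-y_k)/t_k$
> 3. $s_{k+1}=s_k+a_k$ and $S_{k+1}=S_k+a_kx(z_k)$
> 4. $v_{k+1}=\Pi_Y(AS_{k+1}-s_{k+1}h)$
> 5. $y_{k+1}=y_k+(v_{k+1}-y_k)/t_k$
>
> Return $\bar x_N=S_N/s_N$.

Note that $s_N=\epsilon N(N+3)/(4\ell)$. We fix the problem and run the algorithm once for each $N$, with $\epsilon=\epsilon_N>0$. Throughout this section we assume

$$\epsilon_N\to0\quad\text{and}\quad N^2\epsilon_N\to\infty. \tag{5}$$

Our first result gives the error.

**Proposition 1** *Suppose that $N\epsilon_N$ is bounded, or that the problem is polyhedral. Then $E_{1/s_N}(\bar x_N)\to0$, and $v_N$ and $y_N$ converge in norm to $y^\dagger$. If moreover $\Psi$ is a sum of norms, then*

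$$\Psi(\bar x_N)-\Psi^*=\frac{4\ell\kappa+o(1)}{\epsilon_NN^2}. \tag{6}$$

The next two results identify the primal limit and show that both conditions on $N\epsilon_N$ are sharp for the class (1).

**Proposition 2** *If $\liminf N\epsilon_N>0$, then $\bar x_N$ and the non-averaged point $x(y_N)$ converge in norm to $x^\dagger$.*

**Proposition 3** *Let $\ell=1$.*

*(a) If $\liminf N\epsilon_N=0$, there is a problem (1) for which $\bar x_N\not\to x^\dagger$.*

*(b) If $\limsup N\epsilon_N=\infty$, there is a problem (1) for which $y_N\not\to y^\dagger$.*

*In both cases one can take $x\in\mathbb R$, $Y\subset\mathbb R^3$ and $\|A\|=1$.*

These statements have three consequences.

- Under (5), $(\bar x_N,y_N)\to(x^\dagger,y^\dagger)$ on every problem (1) if and only if $N\epsilon_N$ stays between two positive constants.
- With this scaling, the rate $1/N$ is attained on *every* sum of norms with $\kappa>0$.
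- For given $\epsilon_N$, the leading term in (6) does not depend on $x^0$. It is the same when $x^0$ is already a minimizer.

## 4. Comparison with smoothing of the primal problem

Both algorithms of [20] apply the following scheme of [16] to a smooth convex function $f$ on a closed convex set $Q$.

**Algorithm B (Two projections)**

> Choose $w_0\in Q$ and $L>0$. Set $s_0=0$. For $k=0,\dots,N-1$:
>
> 1. $a_k=\frac1L+\sqrt{\frac1{L^2}+\frac{2s_k}L}$ and $s_{k+1}=s_k+a_k$
> 2. $v_k=\Pi_Q\big(w_0-\sum_{i<k}a_i\nabla f(w_{i+1})\big)$
> 3. $z_k=(s_kw_k+a_kv_k)/s_{k+1}$
> 4. $w_{k+1}=\Pi_Q(z_k-\nabla f(z_k)/L)$

The *dual algorithm* takes $f=f_\epsilon$, $Q=Y$, $w_0=0$ and $L=\ell/\epsilon$. It returns $x_N^D=s_N^{-1}\sum_{k<N}a_kx(w_{k+1})$.

The *primal algorithm* takes $f=\Psi_\mu$, $Q=\mathbb R^n$, $w_0=x^0$ and $L=\ell/\mu$. It returns $x_N^P=w_N$.

In this section, the problem is polyhedral and $\ell$ is fixed with $\ell>\|A\|^2$.

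**Proposition 4** *If $N\epsilon_N$ stays between two positive constants, then $E_{1/s_N}(x_N^D)\to0$. For a sum of $l^1$ and $l^\infty$-norms,*

$$\Psi(x_N^D)-\Psi^*=\frac{2\ell\kappa+o(1)}{\epsilon_NN^2}.$$

**Proposition 5** *If $N\mu_N$ stays between two positive constants and $\Psi$ has a unique minimizer, then $E_{\mu_N}(x_N^P)\to0$. For a sum of $l^1$ and $l^\infty$-norms,*

$$\Psi(x_N^P)-\Psi^*=(\kappa+o(1))\mu_N .$$

The standard worst case bounds are

$$\frac{\mu r^2}2+\frac{\ell\rho^2}{\mu N^2}\ \ \text{(primal)},\qquad \frac{\epsilon\rho^2}2+\frac{\ell r^2}{\epsilon N^2}\ \ \text{(dual)}.$$

For $\rho>0$ they are minimized by $\mu=\sqrt{2\ell}\,\rho/(rN)$ and $\epsilon=\sqrt{2\ell}\,r/(\rho N)$, with the common value $\sqrt{2\ell}\,r\rho/N$. These parameters satisfy $\mu=2\ell/(\epsilon N^2)$. So, for a sum of $l^1$ and $l^\infty$-norms with a unique minimizer,

$$\lim_{N\to\infty}N\big(\Psi(x_N^P)-\Psi^*\big)=\lim_{N\to\infty}N\big(\Psi(x_N^D)-\Psi^*\big)=\frac{\kappa}{r^2}\,\sqrt{2\ell}\,r\rho .$$

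The two algorithms realize the same fraction $\kappa/r^2\le1/4$ of their common bound. In this setting, a first order difference between their errors can only come from the tuning. We do not know whether Propositions 4 and 5 extend to non-polyhedral problems.

## 5. An example

Consider total variation denoising of one impulse on three pixels:

$$\Psi(x)=|x_2-x_1|+|x_3-x_2|+|x_1|+|x_2-1|+|x_3|.$$

Here $X^*=\{0\}$, $\Psi^*=1$ and $\|A\|^2=4$. The dual solutions are $(t,\,t-1,\,t,\,-1,\,1-t)$ with $t\in[0,1]$. The least-norm one has $t=1/2$, so $\kappa=1$.

With $\ell=4$ and $\epsilon=1/N$, Algorithm A satisfies

$$\Psi(\bar x_N)-1\sim\frac{16}N\quad\text{for every }x^0 .$$

By (2), the regularized problem has the exact solution $0$ once $N$ is large, so none of this error is regularization bias. To first order, it is the error of the Huber minimizer $\mu(\frac12,1,\frac12)$ with $\mu=16/N$.

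## 6. Proofs

We drop the index $N$ from $\epsilon$ and $\mu$. Constants $C$ may depend on the problem, on $x^0$ and on $\ell$, but not on $N$.

### 6.1. Proof of Lemma 1

The function $y\mapsto(\langle Ax-h,y\rangle-\Psi^*)/\mu+(R^2-|y|^2)/2$ is $1$-strongly concave and vanishes at $y^\dagger$. Its maximum on $Y$ is $E_\mu(x)$, attained at $y_\mu(x)$. This proves the first claim.

Let $v$ be the projection of $\omega$ onto the dual unit ball of $\|\cdot\|_p$. For $p\in\{1,2,\infty\}$,

$$\|\omega\|_p-\langle\omega,v\rangle=\|v\|_p-|v|^2 .$$

This is clear if $v=\omega$. Otherwise, for $p=2$, both sides vanish. The case $p=1$ follows coordinatewise. For $p=\infty$ and $v\ne\omega$, the vector $v$ is a soft thresholding of $\omega$ at some level $\theta$, with $\|v\|_1=1$. Then $\|\omega\|_\infty=\|v\|_\infty+\theta$ and $\langle\omega,v\rangle=|v|^2+\theta$.

Applying the identity to each block of $(Ax-h)/\mu$, with $v=y_\mu(x)$, gives

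$$\frac{\Psi(x)-\Psi^*}{\mu}=E_\mu(x)+\sum_j\|v_j\|_{p_j}-\frac{|v|^2+R^2}2 .$$

If $E_\mu(x)\to0$, then $v\to y^\dagger$ and the right side tends to $\kappa$. ∎

### 6.2. Algorithm A as a momentum method

Fix a reference point $u$. For $y\in Y$ and $s\ge0$, set

$$G(y)=\Psi(u)-\langle Au-h,y\rangle\ge0,$$

$$\Gamma(s,q)=\frac{R^2}2+\max_{y\in Y}\Big(\langle Aq,y\rangle-sG(y)-\frac12|y|^2\Big),$$

$$\phi_k(q)=\Gamma(s_k,q)+\epsilon\langle u-x^0,q\rangle .$$

The function $\Gamma$ is nonincreasing in $s$. Each $\phi_k$ is convex with an $\ell$-Lipschitz gradient.

Let $q_k=S_k-s_ku$. The maximizer in $\Gamma(s_k,q_k)$ is $v_k$, so $\nabla\phi_k(q_k)=\epsilon(u-x(v_k))$. Define

$$\pi_k=q_k-\frac1\ell\nabla\phi_k(q_k),\qquad \delta_0=0,\qquad\delta_k=\pi_k-\pi_{k-1}.$$

In particular $\pi_0=\epsilon(x^0-u)/\ell$. Since $x(\cdot)$ is affine, steps 2 and 3 give

$$q_{k+1}=\pi_k+\frac\epsilon\ell(t_k-1)(x(y_k)-u).$$

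Combining this with step 5, we obtain

$$\delta_{k+1}=a_k\big(x(y_{k+1})-u\big),\qquad q_{k+1}=\pi_k+\frac k{k+1}\delta_k. \tag{7}$$

Testing $y=v_{k+1}$ in $\phi_k(w)$ shows that the linearization of $\phi_{k+1}$ at $q_{k+1}$, evaluated at $w$, is at most $\phi_k(w)-a_kG(v_{k+1})$. The descent lemma then gives, for every $w$,

$$\phi_{k+1}(\pi_{k+1})+a_kG(v_{k+1})+\frac\ell2|\pi_{k+1}-w|^2\le\phi_k(w)+\frac\ell2|q_{k+1}-w|^2. \tag{8}$$

Take $w=\pi_k$ and sum. Since $\phi_0(\pi_0)\le\phi_0(0)=R^2/2$,

$$\phi_k(\pi_k)+\frac\ell2|\delta_k|^2+\sum_{i<k}a_iG(v_{i+1})\le\frac{R^2}2. \tag{9}$$

Finally, step 5 gives by induction

$$y_N=\sum_{k=1}^N\frac{2k}{N(N+1)}\,v_k. \tag{10}$$

### 6.3. Proofs of Propositions 1 and 2

Take $u=x^\dagger$. Then $\Gamma\ge0$, as one sees by testing $y^\dagger$. Moreover $\Gamma$ does not depend on $\epsilon$, and

$$\Gamma(s,q)=E_{1/s}(u+q/s)\quad(s>0). \tag{11}$$

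We also have

$$\inf_{s\ge0,\ q}\Gamma(s,q)=0. \tag{12}$$

Indeed, the expression maximized in $\Gamma$ is affine and continuous in $(s,q)$. It is concave and weakly upper semicontinuous in $y$, and $Y$ is weakly compact. Sion's minimax theorem lets us exchange the infimum and the maximum. The infimum is $-|y|^2/2$ if $y\in Y^*$ and $-\infty$ otherwise, which proves (12).

Set $\beta=\epsilon N$ and $\eta=\max\big(0,-\min_{k\le N}\phi_k(\pi_k)\big)$.

**Step 1. Each of $\phi_N(q_N)$, $|\delta_N|^2$ and $|q_N|^2/N^2$ is at most $C\eta+o(1)$.**

Fix $\tau>0$. By (12), choose $(\bar s,d)$ with $\Gamma(\bar s,d)\le\tau$. For $k\le N$ put

$$m_k=\phi_k(\pi_k)+\eta\ge0,\qquad \gamma_k=\phi_k(d)+\eta,\qquad c_k=\pi_k-d,\qquad b_k=\Big(k-\frac23\Big)\delta_k+\frac23c_k .$$

Apply (8) with $w=\pi_k-\frac{2}{3(k+1)}c_k$, use the convexity of $\phi_k$, and multiply by $(k+1)^2$:

$$(k+1)^2m_{k+1}+\frac\ell2|b_{k+1}|^2\le(k+1)\Big(k+\frac13\Big)m_k+\frac23(k+1)\gamma_k+\frac\ell2\Big|b_k+\frac23\delta_k\Big|^2 .$$

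For $k\ge1$ we have $(k+1)(k+\frac13)\le k^2\,\frac{3k+2}{3k-2}$. We also have

$$\Big|b_k+\frac23\delta_k\Big|^2-|b_k|^2+\frac49\big(|c_k|^2-|c_{k-1}|^2\big)=\frac43\Big\langle b_k+\frac23c_k,\delta_k\Big\rangle=\frac{4\big(|b_k|^2-\frac49|c_k|^2\big)}{3k-2}.$$

Hence $V_k=k^2m_k+\frac\ell2\big(|b_k|^2+\frac49|c_{k-1}|^2\big)$ satisfies

$$V_{k+1}\le\frac{3k+2}{3k-2}V_k+\frac23(k+1)\gamma_k\qquad(1\le k<N).$$

Since $\prod_{i=k}^{N-1}\frac{3i+2}{3i-2}\le C(N/k)^{4/3}$, it follows that

$$\frac{V_N}{N^2}\le CN^{-2/3}\Big(V_1+\sum_{k=1}^{N-1}k^{-1/3}\max(\gamma_k,0)\Big).$$

By (9), $V_1\le C(1+|d|^2+\eta)$. When $s_k\ge\bar s$, we have $\gamma_k\le\tau+\eta+\epsilon\rho|d|$. The other indices are $o(N)$, because $s_N\to\infty$, and for them $\gamma_k\le\Gamma(0,d)+\eta+\epsilon\rho|d|$. Therefore

$$V_N/N^2\le C(\tau+\eta)+o(1),$$

with $C$ independent of $\tau$ and $d$. The same bound holds for $V_{N-1}/N^2$.

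As $b_k=k\delta_k+\frac23c_{k-1}$, we have $m_k+|\delta_k|^2+|c_{k-1}|^2/k^2\le CV_k/k^2$. By (7),

$$|q_N|\le|c_{N-1}|+|d|+|\delta_{N-1}|,\qquad |q_N-\pi_N|\le|\delta_{N-1}|+|\delta_N|.$$

By convexity, $\phi_N(q_N)\le\phi_N(\pi_N)+\ell|q_N-\pi_N|^2$. Since $\tau$ is arbitrary, Step 1 follows.

**Step 2. We have $\eta=o(1+\beta^2)$.**

Let $M=\max_{k\le N}|\pi_k|$. By (9),

$$\Gamma(s_k,\pi_k)+\frac\ell2|\delta_k|^2\le\frac{R^2}2+\epsilon\rho M .$$

Thus $M\le|\pi_0|+N\sqrt{(R^2+2\epsilon\rho M)/\ell}$. This gives

$$M\le CN(1+\beta),\qquad\Gamma(s_k,\pi_k)\le C(1+\beta^2).$$

Choose $k\le N$ maximizing $\langle x^0-u,\pi_k\rangle$. The maximum is nonnegative because of the index $0$. Since $\Gamma\ge0$, we get $\eta\le\epsilon\langle x^0-u,\pi_k\rangle$.

By passing to subsequences, it suffices to treat two cases. If $\beta\to0$, then $\eta\le\epsilon\rho M\to0$. If $\beta$ is bounded away from $0$, then $\tilde x=u+\pi_k/s_N$ is bounded, since $s_N\ge N\beta/(4\ell)$. By (11) and the monotonicity of $\Gamma$,

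$$\Psi(\tilde x)-\Psi^*\le\frac{\Gamma(s_k,\pi_k)+r^2/2}{s_N}\le C\Big(\frac1{\epsilon N^2}+\epsilon\Big)\to0 .$$

All weak cluster points of $\tilde x$ therefore lie in $X^*$. As $u=\Pi_{X^*}(x^0)$, this implies $\limsup\langle x^0-u,\tilde x-u\rangle\le0$. Hence $\eta=o(\epsilon s_N)=o(\beta^2)$.

**Step 3. Conclusion.**

We have $\bar x_N-u=q_N/s_N$ and $x(y_N)-u=\delta_N/a_{N-1}$. Steps 1 and 2 give

$$\beta^2\big(|\bar x_N-u|^2+|x(y_N)-u|^2\big)=o(1+\beta^2).$$

This proves Proposition 2.

If $\beta$ is bounded, then $\eta\to0$ and $\epsilon|q_N|\to0$. So $\Gamma(s_N,q_N)\le\phi_N(q_N)+\epsilon\rho|q_N|\le o(1)$.

If the problem is polyhedral, (2) shows that $c(x^0-u)\in\partial\Psi(u)$ for some $c>0$. So there is $y'\in Y$ with $G(y')=0$ and $A^*y'=c(x^0-u)$. For small $\epsilon$, testing $y^\dagger+\frac{2\epsilon}c(y'-y^\dagger)$ gives

$$\Gamma(s,q)\ge2\epsilon\langle x^0-u,q\rangle-C\epsilon .$$

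Hence $\phi_k(q)\ge\frac12\Gamma(s_k,q)-C\epsilon$ for all $k$ and $q$. Thus $\eta\to0$, and Step 1 again gives $\Gamma(s_N,q_N)\to0$.

In both cases $E_{1/s_N}(\bar x_N)\to0$, by (11). Since $v_N=y_{1/s_N}(\bar x_N)$, Lemma 1 gives $v_N\to y^\dagger$ and (6).

For fixed $\theta\in(0,1)$, the same proof applies to the run stopped at any index $k_N\in[\theta N,N]$. So $v_k\to y^\dagger$ uniformly on this range. The earlier indices have total weight $\theta^2+o(1)$ in (10), and $Y$ is bounded. Letting $\theta\to0$ gives $y_N\to y^\dagger$. ∎

### 6.4. Proof of Proposition 3

In both examples $Y=\mathrm{conv}\big(\{0\}\cup(Z\times\{1\})\big)$, where $Z\subset\mathbb R^2$ is compact and convex. Superscripts denote coordinates. We work along a subsequence $(N_j)_{j\ge1}$ and write $\epsilon_j$ for $\epsilon_{N_j}$.

**(a)** Choose the subsequence so that $\epsilon_j(s_{N_j}+1)<2^{-j-2}$. Take $x^0=0$, $Ax-h=(x,0,1)$ and

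$$Z=\Big\{(0,1)-\sum_i\lambda_i(\epsilon_i,2^{-i-1}):\ 0\le\lambda_i\le1\Big\}\subset[-1,0]\times[\tfrac12,1].$$

Then $X^*=[0,\infty)$ and $x^\dagger=0$. On $Y$ we have $x(y)=-y^1/\epsilon\ge0$, so $S_k$ is nondecreasing.

Let $N=N_j$ and suppose $\bar x_N\le1$. Then $S_k\le s_N$ for all $k\le N$. The point $v_k$ maximizes $S_ky^1+s_ky^3-|y|^2/2$ on $Y$. Suppose $s_k\ge3$.

- At a point with $y^3<1$, the direction $(0,1,1)$ is feasible and has derivative at least $1$. So $v_k^3=1$.
- At a point with $y^3=1$ and $\lambda_j<1$, the direction $-(\epsilon_j,2^{-j-1},0)$ is feasible. Its derivative is at least $2^{-j-2}-\epsilon_j(s_N+1)>0$. So $\lambda_j=1$ at $v_k$.

Hence $x(v_k)\ge1$ for $k_0\le k\le N$, where $k_0=o(N)$ is the first index with $s_k\ge3$. By (10), $x(z_k)\ge1-(k_0/k)^2$ for $k_0\le k<N$. This gives $\bar x_N\ge1-o(1)$. Whether or not $\bar x_N\le1$, we conclude that $\liminf_j\bar x_{N_j}\ge1$.

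**(b)** Choose the subsequence so that $\epsilon_{j+1}\le\epsilon_j/2$ and $\epsilon_js_{N_j}\ge4^j$. Take $x^0=3$, $Ax-h=(x,-1,0)$ and

$$Z=\Big\{\sum_i\lambda_i\epsilon_i(1,2^{-i}):\ 0\le\lambda_i\le1\Big\}.$$

Then $\Psi(x)=\sum_i\epsilon_i\max(x-2^{-i},0)$ and $y^\dagger=0$.

Let $N=N_j$, and apply Section 6.2 with $u$ the minimizer of $\Psi+\frac{\epsilon_j}2|\cdot-3|^2$. For $x<2^{1-j}$, the slopes of $\Psi$ are at most $2\epsilon_j<\epsilon_j(3-x)$. So $u\ge2^{1-j}$ and $\Psi(u)\ge2^{-j}\epsilon_j$.

The optimality of $u$ provides $y'\in Y$ with $G(y')=0$ and $A^*y'=\epsilon_j(x^0-u)$. Testing $y'$ gives $\phi_k\ge-r^2/2$. The weights in (10) are at most $2a_{k-1}/s_N$, so (9) yields $G(y_N)\le r^2/s_N$. On the other hand, $G(y)\ge(1-y^3)\Psi(u)$ on $Y$. Therefore $1-y_N^3\le r^22^{-j}$, and $y_N\not\to0$. ∎

### 6.5. Proofs of Propositions 4 and 5

We use $G$ and $\Gamma$ with $u=x^\dagger$. We write $\mathcal N_Y(y)$ for the normal cone of $Y$ at $y$. A polytope has only finitely many normal cones.

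**Lemma 2** *Let the problem be polyhedral. Along any sequence of pairs $(\mu,x)$ with $\mu\to0$ and $A^*y_\mu(x)\to0$, we have $E_\mu(x)\to0$.*

*Proof.* Put $\omega=(Ax-h)/\mu$ and $v=\Pi_Y(\omega)$. It suffices to treat subsequences along which $\mathcal N_Y(v)$ is constant and $v\to\hat v$. The vector $\omega-v$ is then normal to $Y$ at both $v$ and $\hat v$. So $\langle\omega,v-\hat v\rangle=\langle v,v-\hat v\rangle\to0$. As $A^*\hat v=0$,

$$0\le E_\mu(x)=-\frac{G(\hat v)}\mu+\frac{R^2-|\hat v|^2}2+o(1).$$

This forces $G(\hat v)=0$. Hence $\hat v\in Y^*$ and $|\hat v|\ge R$, so $E_\mu(x)\to0$. ∎

**Estimates common to both algorithms.** In both cases $L$ is of order $N$, and $\nabla f$ is $\vartheta L$-Lipschitz on the whole space, with $\vartheta=\|A\|^2/\ell<1$. The weights $a_k$ increase and satisfy

$$La_k^2=2s_{k+1},\qquad La_k\sim k,\qquad Ls_k\sim k^2/2,\qquad Ls_k\ge k^2/2 .$$

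Define

$$T_k=L(z_k-w_{k+1}),\qquad g_k=T_k-\nabla f(z_k)+\nabla f(w_{k+1}),$$

$$\mathcal D_k=f(w_k)-f(w_{k+1})-\langle\nabla f(w_{k+1}),w_k-w_{k+1}\rangle .$$

The vector $g_k-\nabla f(w_{k+1})$ is normal to $Q$ at $w_{k+1}$. We have $|T_k-g_k|\le\vartheta|T_k|$, and cocoercivity of $\nabla f$ gives $\langle g_k,T_k\rangle\ge|g_k|^2$. Step 3 of Algorithm B can be written

$$s_{k+1}w_{k+1}-s_kw_k=a_kv_k-\tfrac12a_k^2T_k. \tag{13}$$

As in [16], for $k\le N$ the point $v_k$ of step 2 minimizes over $Q$ the function

$$\psi_k(w)=\frac12|w-w_0|^2+\sum_{i<k}a_i\big(f(w_{i+1})+\langle\nabla f(w_{i+1}),w-w_{i+1}\rangle\big).$$

Let $\Sigma_k=\psi_k(v_k)-s_kf(w_k)$, so that $\Sigma_0=0$, and let $\Delta_k=v_{k+1}-v_k$. Strong convexity of $\psi_k$ and the normality property give

$$\begin{aligned}\Sigma_{k+1}-\Sigma_k&\ge\tfrac12|\Delta_k|^2+a_k\langle g_k,v_{k+1}-w_{k+1}\rangle+s_k\langle g_k,w_k-w_{k+1}\rangle+s_k\mathcal D_k\\&=\tfrac12|\Delta_k|^2+a_k\langle g_k,\Delta_k\rangle+\tfrac12a_k^2\langle g_k,T_k\rangle+s_k\mathcal D_k\\&\ge\tfrac12|\Delta_k+a_kg_k|^2+s_k\mathcal D_k .\end{aligned}\tag{14}$$

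If $w^*$ minimizes $f$ on $Q$, then $\psi_k(w^*)\le\frac12|w^*-w_0|^2+s_kf(w^*)$. Hence

$$\Sigma_k+s_k\big(f(w_k)-f(w^*)\big)+\tfrac12|v_k-w^*|^2\le\tfrac12|w_0-w^*|^2. \tag{15}$$

In the primal case, (2) and uniqueness show that $w^*$ exists and tends to $u$. Also $|\nabla f|\le\|A\|r$.

In the dual case, $|w^*|\le r$. Write $x_k=x(w_k)$. The point $x(w^*)$ minimizes $\Psi+\frac\epsilon2|\cdot-x^0|^2$, so it lies within $\rho$ of $x^0$. Since $f(w_k)-f(w^*)\ge\frac\epsilon2|x_k-x(w^*)|^2$, (15) gives

$$|x_k-u|\le CN/k\qquad(1\le k\le N). \tag{16}$$

Fix $\theta\in(0,1)$ and let $I=\{k:\theta N\le k<N\}$. For $\theta N\le k\le N$, in both cases, $v_k$ and $\nabla f(w_k)$ are bounded, and $a_k$ and $s_k/L$ stay between positive constants.

We have $\mathcal D_k\ge|\nabla f(w_{k+1})-\nabla f(w_k)|^2/(2L)$. By (14), (15) and the Cauchy–Schwarz inequality, the sequence $a_k\nabla f(w_{k+1})$ has total variation $O(\sqrt N)$ on $I$. Projections are firmly nonexpansive, so

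$$|\Delta_k|^2\le-\langle a_k\nabla f(w_{k+1}),\Delta_k\rangle .$$

Summation by parts gives $\sum_{k\in I}|\Delta_k|^2=O(\sqrt N)$. Using (14) again, together with $|T_k|\le|g_k|/(1-\vartheta)$, we get

$$\sum_{k\in I}\big(|\Delta_k|^2+|g_k|^2+|T_k|^2+s_k\mathcal D_k\big)=O(\sqrt N). \tag{17}$$

Call $k\in I$ *good* if its term in (17) is at most $N^{-1/4}$. All but $o(N)$ indices of $I$ are good.

**Proof of Proposition 4.** We first show that, along any sequence of good indices,

$$x_{k+1}\to u\quad\text{and, eventually,}\quad G(w_{k+1})=0. \tag{18}$$

By (16), it suffices to treat subsequences along which $x_{k+1}\to\hat x$ and $\mathcal N_Y(w_{k+1})$ is constant. This cone contains $g_k+Ax_{k+1}-h$, hence also the limit $A\hat x-h$. Therefore

$$\epsilon(x^0-x_{k+1})=A^*w_{k+1}\in\partial\Psi(\hat x).$$

Letting $\epsilon\to0$ gives $\hat x\in X^*$. The same inclusion then gives $\langle x^0-x_{k+1},x'-\hat x\rangle\le0$ for all $x'\in X^*$. In the limit, $\hat x=\Pi_{X^*}(x^0)=u$. Finally, $Au-h\in\mathcal N_Y(w_{k+1})$ means $G(w_{k+1})=0$. This proves (18).

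Let $q_k=\sum_{i<k}a_i(x_{i+1}-u)$. By (16), the summands are bounded by a constant independent of $\theta$. By (18), they tend to $0$ uniformly over the good indices. As $\theta$ is arbitrary, $\max_{k\le N}|q_k|=o(N)$.

Next, apply $A^*$ to (13):

$$\epsilon s_k(x_k-x_{k+1})+\epsilon a_k(x^0-x_{k+1})=a_kA^*v_k-\tfrac12a_k^2A^*T_k .$$

Here $\mathcal D_k=\frac\epsilon2|x_{k+1}-x_k|^2$. Along good indices we thus have $A^*v_k\to0$, and so $A^*v_{k+1}\to0$. Since $v_j=y_{1/s_j}(u+q_j/s_j)$, Lemma 2 and (11) give $\Gamma(s_{k+1},q_{k+1})\to0$.

It remains to pass from a good index to the last one. Set

$$W_k=\Gamma(s_k,q_k)+\epsilon\langle u-x^0,q_k\rangle+s_kG(w_k)+\frac{\epsilon s_k}2|x_k-u|^2 .$$

We have shown that $W_{k+1}\to0$ along good indices. The linearization of $f$ at $w_i$ is $y\mapsto-\langle Ax_i-h,y\rangle-\frac\epsilon2|x_i-x^0|^2$, and

$$f(y)=G(y)-\Psi^*-\frac\epsilon2\rho^2+\frac\epsilon2|x(y)-u|^2 .$$

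Substituting both expressions into $\Sigma_k$ gives

$$W_k=\frac{R^2}2-\Sigma_k-\frac\epsilon2\sum_{i<k}a_i|x_{i+1}-u|^2 .$$

By (14), $W_k$ is nonincreasing, so $W_N\le o(1)$. Since $\epsilon|q_N|\to0$, we obtain $E_{1/s_N}(x_N^D)=\Gamma(s_N,q_N)\to0$. Lemma 1 and $s_N\sim\epsilon N^2/(2\ell)$ finish the proof. ∎

**Proof of Proposition 5.** Take $\theta=1/2$. For $N/2\le k\le N$, (15) gives $\Psi(w_k)-\Psi^*\le C/N$. By (2) and uniqueness, $\xi_k=s_k(w_k-u)$ is bounded on this range. By (13),

$$a_k|v_k-u|^2=\big\langle\xi_{k+1}-\xi_k+\tfrac12a_k^2T_k,\ v_k-u\big\rangle .$$

Summation by parts and (17) give $\sum_{k\in I}|v_k-u|^2=o(N)$. We can therefore choose good indices with $v_{k+1}\to u$.

As $Q=\mathbb R^n$, we have $g_k=\nabla f(w_{k+1})=A^*y_\mu(w_{k+1})$. Lemma 2 gives $E_\mu(w_{k+1})\to0$. Since $0\le E_\mu(w^*)\le E_\mu(w_{k+1})$, it follows that $E_\mu(w^*)\to0$ and $f(w_{k+1})-f(w^*)=o(\mu)$. Thus

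$$U_j=s_j\big(f(w_j)-f(w^*)\big)+\tfrac12|v_j-w^*|^2$$

tends to $0$ at $j=k+1$.

Without constraints, $\psi_j(w^*)=\psi_j(v_j)+\frac12|v_j-w^*|^2$. Hence

$$U_j=-\Sigma_j-\big(s_jf(w^*)-\psi_j(w^*)\big),$$

which is nonincreasing by (14) and the convexity of $f$. So $U_N\to0$. As $\mu s_N$ is bounded away from $0$, we get $f(w_N)-f(w^*)=o(\mu)$, and therefore $E_\mu(x_N^P)\to0$. Lemma 1 finishes the proof. ∎
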